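\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\unif}{\stackrel{?}{=}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\ha}{\hat{a}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{The Stopping Time of Semiloop Unification Grows as an Iterated Busy Beaver Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semiloop generates a sequence of first-order unification problems by unfolding a recursion variable and shifting variable indices. Cerna's condition for finite unifiability can apply only once one of these problems has a unifier leaving the recursion variable free. We determine how late this can first happen. If it happens at all, it happens within $\BB^{v+\kappa}(n)$ unfoldings, whatever the indices are. Here $n$ is the number of symbols, $v$ is the number of variables of the recursive term, $\kappa$ is an absolute constant, and $\BB^j$ is the $j$-fold iterate of the busy beaver function. This gives a necessary and sufficient condition for finite unifiability with any number of variable classes. The bound is optimal up to a constant number of iterations. For $v\geq\kappa$ and $n\geq\kappa v$, some finitely unifiable semiloop with two classes in the recursive term needs $\BB^{v-\kappa}(n)$ unfoldings. One class is enough if the later problems of the sequence are not required to be unifiable.
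\end{abstract}

\section{Introduction}
The analysis of inductive proofs by resolution leads to unification problems over recursively defined sequences of terms~\cite{CLL}. Cerna~\cite{Cerna} isolated a basic case, \emph{semiloop unification}. A term $s$ is repeatedly substituted for its own recursion variable, with indices shifted at each step, and every resulting \emph{extension} must unify with a fixed term $t$. This can succeed in two ways. In the \emph{finite} case the recursion variable is eventually left free, and in the \emph{infinite} case it never is. For terms $s$ with one class of indexed variables, Cerna gave a sufficient condition for each case. He left open necessary conditions and the treatment of several classes.

His condition for the finite case presupposes an extension in which the recursion variable is free, and does not say where to look for one. We call the number of the first such extension the \emph{stopping time}. One would expect it to depend on the sizes of the indices. The examples of~\cite{Cerna} show that changing one index from $32$ to $31$ can change the outcome, and the threshold in his condition for the infinite case is a multiple of the spread of the indices.

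Later work gives a sound and terminating procedure for uniform schematic problems, complete under a stability assumption~\cite{Cerna2}, and proves unification undecidable for primitive recursive term schemata~\cite{LL}. There is also a link to logic programming. If every index in $s$ is $0$, the extensions describe resolution with the single clause $p(s)\leftarrow p(\ha)$. Devienne, Leb\`egue and Routier~\cite{DLR} proved the halting problem for one binary clause undecidable, and with W\"urtz they showed that such a clause can carry an entire program~\cite{DLRW}. These results make non-computable behaviour unsurprising. They neither bound the stopping time independently of the indices nor indicate what such a bound would have to be. Indeed, if the digits of the indices count towards the input length, one application of the busy beaver function bounds every finite stopping time.

We show that the indices can be removed from the bound, and that the price is one application of the busy beaver function per variable. For a semiloop with $n$ symbols and $v$ variables in $s$, a finite stopping time is at most $\BB^{v+\kappa}(n)$ (Theorem~\ref{upper}). It follows that one extension decides finite unifiability, and that index differences beyond this bound are indistinguishable. For $v\geq\kappa$ and $n\geq\kappa v$, all three statements become false when the bound is lowered by a constant number of iterations, already for two classes in $s$ (Theorem~\ref{lower}). The lower bound on the stopping time also holds for one class, although there we do not obtain loop unifiable instances. We do not settle Cerna's conjecture on the infinite case.

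The upper bound separates small from large parameters in stages, in the manner of Rackoff~\cite{Rackoff}. The lower bound uses the idea of packing a program into one clause from~\cite{DLRW}, and represents numbers as selectors, as is customary in the $\lambda$-calculus. Its new ingredient is a clock which lets a computation read an index of $s$, provided it has already run for that long.

\section{Preliminaries}
We assume familiarity with syntactic unification~\cite{BS}. Most general unifiers (m.g.u.s) are idempotent and involve only variables of the problem. If $\sigma$ is an m.g.u.\ of $E$, then $E\cup E'$ is unifiable exactly when $E'\sigma$ is, and $\sigma\theta$ is an m.g.u.\ of $E\cup E'$ for any m.g.u.\ $\theta$ of $E'\sigma$.

A \emph{variable class} is a sequence $x_0,x_1,\ldots$ of variables, and distinct classes are disjoint. For a binary symbol $h$ we write
\begin{align*}
[X_1,\ldots,X_k\mid Y]&=h(X_1,h(\cdots h(X_k,Y)\cdots)),\\
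\langle X_1,\ldots,X_k\rangle&=[X_1,\ldots,X_{k-1}\mid X_k].
\end{align*}
An equation between tuples of equal length decomposes into equations between their components.

Let $\BB(N)$ be the largest number of steps taken by a halting two-symbol Turing machine with $N$ states on the blank tape~\cite{Rado}, and let $\BB^j$ be the $j$-fold iterate of $\BB$. This function is increasing, satisfies $\BB(N)>N$ for $N\geq2$, and eventually exceeds every computable function. We also need the following standard fact.

\begin{lemma}\label{bb}
For every algorithm there is a constant $A$ such that, if it returns the number $y$ on an input of $\lambda\geq1$ bits, then $y\leq\BB(A\lambda)$.
\end{lemma}
\begin{proof}
A machine with $O(\lambda)$ states writes the input, runs the algorithm, and then takes $y$ further steps.
\end{proof}

\section{Semiloops and Their Stopping Time}
\begin{definition}
A \emph{semiloop} $\langle s,t\vert$ consists of terms $s$ and $t$ over indexed variables, with no class occurring in both. The \emph{body} $s$ contains the recursion variable $\ha$ as a proper subterm, and $t$ does not contain $\ha$.

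The \emph{size} is the number of symbol occurrences in $s$ and $t$, where an indexed variable counts as one symbol. The \emph{variables of the body} are its distinct indexed variables. By $\Delta(s)$ we denote the largest difference between two indices of one class in $s$, or $0$ if there are none.
\end{definition}

\begin{definition}
\emph{Level} $\ell$ is the term $s^{(\ell)}$ obtained from $s$ by adding $\ell$ to every index and replacing $\ha$ by $\ha_{\ell+1}$. The \emph{$k$-extension} is the problem
$$E_k=\{\ha_0\unif t\}\cup\{\ha_\ell\unif s^{(\ell)}\mid 0\leq\ell<k\}.$$
The semiloop is \emph{loop unifiable} if every $E_k$ is unifiable.
\end{definition}

Eliminating $\ha_0,\ldots,\ha_{k-1}$ leaves one equation between $t$ and the $k$-fold unfolding of $s$. As in~\cite{Cerna2}, our indices grow with the level, whereas in~\cite{Cerna} level $\ell$ of the $k$-extension is shifted by $k-1-\ell$. To translate, replace each $x_i$ in $s$ by $x_{I-i}$, where $I$ is the largest index. The two $k$-extensions then differ by the renaming $x_j\mapsto x_{I+k-1-j}$. Sizes, classes and distances between indices are preserved, so our theorems hold under both conventions.

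\begin{definition}
The extension $E_k$ is \emph{free} if it has a unifier mapping $\ha_k$ to a variable. The \emph{stopping time} $\tau(s,t)$ is the least $k$ such that $E_k$ is free, or $\infty$ if there is none. A loop unifiable semiloop is \emph{finitely unifiable} if $\tau(s,t)<\infty$, and \emph{infinitely unifiable} otherwise.
\end{definition}

In the terminology of~\cite{Cerna}, free means unifiable but not extendably unifiable. Freeness can be read off an m.g.u., and a free $E_k$ has an m.g.u.\ fixing $\ha_k$. The next lemma is the exact form of the argument behind \cite[Corollary~2 and Theorem~1]{Cerna}.

\begin{lemma}\label{after}
Let $\sigma$ be an m.g.u.\ of $E_k$ fixing $\ha_k$. Call an indexed variable \emph{critical} if its image under $\sigma$ contains $\ha_k$. Let $k'>k$. If no critical variable occurs in the levels $k,\ldots,k'-1$, then $E_{k'}$ is free. Otherwise $E_{k'}$ is not unifiable.
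\end{lemma}
\begin{proof}
Eliminating $\ha_{k+1},\ldots,\ha_{k'-1}$ from $E_{k'}$ gives $E_k\cup\{\ha_k\unif R\}$, where $R$ is the non-variable term built from the levels $k,\ldots,k'-1$. This problem is unifiable exactly when $\ha_k\unif R\sigma$ is, that is, when $R$ contains no critical variable. In that case $\sigma\{\ha_k\mapsto R\sigma\}$ is a unifier fixing $\ha_{k'}$.
\end{proof}

In particular, if $E_k$ is unifiable and not free, then $\tau(s,t)>k$.

\begin{corollary}\label{delta}
If $E_k$ is free, then the semiloop is loop unifiable if and only if $E_{k+\Delta(s)}$ is unifiable.
\end{corollary}
\begin{proof}
Critical variables occur in $E_k$. The variables of $t$ occur in no level, and a variable of a level below $k$ occurs in no level beyond $k-1+\Delta(s)$. Now apply Lemma~\ref{after}.
\end{proof}

\begin{example}
Let $s=h(x_D,h(x_0,\ha))$ with $D\geq1$, and let $t=h(y_0,y_0)$. Then $E_1$ is free and $x_D$ is critical. This variable returns at level $D$, so the first extension to fail is $E_{1+D}$. Thus $\Delta(s)$ cannot be decreased in Corollary~\ref{delta}, and the first failure has no bound in terms of the size.
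\end{example}

\section{A Bound Independent of the Indices}
Unlike the first failure, the stopping time does have such a bound. The reason is that identifying variables can prevent an extension from being free, but can never make it free.

\begin{definition}
For each class, list its indices in $s$ in increasing order. The differences between consecutive indices are the \emph{gaps} of $s$. For $g\geq0$, cut these lists at every gap larger than $g$. The body $s/g$ is obtained by moving each resulting block to a new class and subtracting the least index of the block from all its indices.
\end{definition}

\begin{lemma}\label{cut}
Let $g,k\geq0$.
\begin{itemize}
\item[(a)] $\tau(s/g,t)\leq\tau(s,t)$.
\item[(b)] If every gap larger than $g$ is at least $k$, then the $k$-extensions of $\langle s/g,t\vert$ and $\langle s,t\vert$ agree up to a renaming of indexed variables.
\end{itemize}
\end{lemma}
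\begin{proof}
If the class $x'$ comes from a block of the class $x$ with least index $i$, map $x'_j$ to $x_{i+j}$ for all $j$. This sends each extension of $\langle s/g,t\vert$ to the corresponding extension of $\langle s,t\vert$ and fixes the recursion variables. Composing it with a unifier proves (a).

For (b), an equality $i+\ell=i'+\ell'$ with $0\leq\ell,\ell'<k$ requires $|i-i'|<k$. Hence the map identifies no two variables of the $k$-extension coming from different blocks.
\end{proof}

\begin{theorem}\label{upper}
There is a constant $\kappa$ such that, for every semiloop of size $n$ whose body has $v$ variables in any number of classes, either $\tau(s,t)=\infty$ or
$$\tau(s,t)\leq\BB^{v+\kappa}(n).$$
\end{theorem}
\begin{proof}
Suppose that $\tau(s,t)<\infty$, and define
$$g_0=0,\qquad g_{i+1}=\max\{g_i,\tau(s/g_i,t)\}.$$
These numbers are finite by Lemma~\ref{cut}(a). There are at most $v$ gaps, so for some $i\leq v$ the interval $(g_i,g_{i+1}]$ contains none. Put $k=\tau(s/g_i,t)$. Every gap larger than $g_i$ is larger than $g_{i+1}\geq k$, so $E_k$ is free by Lemma~\ref{cut}(b). Thus $\tau(s,t)\leq g_{v+1}$.

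It remains to bound the $g_i$. Consider the algorithm which, given a semiloop, searches for the least $k$ such that $E_k$ is free and returns $k^3$. The indices of $s/g$ are at most $ng$. After renaming function symbols, classes and the variables of $t$, the semiloop $\langle s/g,t\vert$ therefore has a description of $O(n\log(n(g+1)))$ bits. If $n^3\leq N$ and $g^3\leq N$, this is $O(N^{1/3}\log N)$. By Lemma~\ref{bb} there is an absolute constant $N^*$ such that
$$\tau(s/g,t)^3\leq\BB(N)$$
whenever the left side is finite and $N\geq\max\{n^3,g^3,N^*\}$.

Choose $\kappa_0$ such that $\BB^{\kappa_0}(n)\geq\max\{n^3,N^*\}$ for all $n\geq2$. Induction on $i$ gives $g_i^3\leq\BB^{\kappa_0+i}(n)$, so we may take $\kappa=\kappa_0+1$.
\end{proof}

The same proof applies to the full loops of~\cite{Cerna}, in which both terms are recursive. There an extension is free if some unifier maps the two recursion variables to distinct variables, both terms are cut, and $v$ counts the variables of both.

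In the next two corollaries, $K=\BB^{v+\kappa}(n)$.

\begin{corollary}\label{single}
A semiloop is finitely unifiable if and only if $E_{K+\Delta(s)}$ is free.
\end{corollary}
\begin{proof}
If the semiloop is finitely unifiable, then $\tau(s,t)\leq K$, and all later extensions are free by Lemma~\ref{after}. Conversely, if $E_{K+\Delta(s)}$ is free, then $\tau(s,t)\leq K$ by Theorem~\ref{upper}, and Corollary~\ref{delta} applies.
\end{proof}

Two semiloops have the same \emph{shape} if they differ only in the indices of the body.

\begin{corollary}\label{clip}
Consider two semiloops of the same shape. Suppose that, for any two variable occurrences of one class in the body, the difference of their indices is the same in both semiloops, or at least $K$ in both, or at most $-K$ in both. Then they have the same stopping time, and one is finitely unifiable if and only if the other is.
\end{corollary}
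\begin{proof}
Both have the same $n$ and $v$. For $k\leq K$ their $k$-extensions agree up to renaming. By Theorem~\ref{upper} they have the same stopping time.

Suppose that it is a finite number $k$. The critical variables then correspond under the renaming. A variable $x_{i+\ell}$ of level $\ell<k$ returns at a level $\geq k$ exactly when the body contains some $x_{i'}$ with $i-i'\geq k-\ell$. Since $1\leq k-\ell\leq K$, this holds in both semiloops or in neither. Lemma~\ref{after} concludes the proof.
\end{proof}

Hence, for each shape, the index vectors giving finite unifiability are defined by a finite Boolean combination of constraints $i-i'\leq D$ with constant $D$.

\begin{example}
Let $s=h(h(x_i,x_j),\ha)$ and $t=h(y_0,y_0)$. The extension $E_1$ is not free, and $E_2$ requires $x_i\unif h(x_{i+1},x_{j+1})$ and $\ha_2\unif x_j$. For $j=i$ the semiloop is infinitely unifiable, and for $j=i-1$ the extension $E_2$ fails. Otherwise the stopping time is $2$. By Lemma~\ref{after}, the semiloop is finitely unifiable exactly when $j=i+1$ or $j\leq i-2$.
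\end{example}

\section{A Matching Lower Bound}
In the proof of Theorem~\ref{upper}, each new gap may prolong the process until the next gap becomes visible. We now build semiloops in which this happens for all but a constant number of the variables. They run a fixed program in stages, and each stage reads the input of the next one from an index.

\subsection{The Program}
Fix an effective numbering of Turing machines and a strictly increasing computable function $f$ such that every machine with $N$ states has a number $\nu$ with $N\leq\nu$ and $2\nu+1<f(N)$.

We use a program with counters $1,\ldots,d$ and instructions $1,\ldots,I$ of three kinds.
\begin{itemize}
\item An \emph{increment} adds one to counter $\mu$ and goes to $j'$.
\item A \emph{test} goes to $j'$ if counter $\mu$ is zero, and otherwise decrements it and goes to $j''$.
\item A \emph{load} ends the current stage.
\end{itemize}
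A \emph{stage with input $g$} starts at instruction $1$, with $g$ in counter $1$ and zero in the others. Counter programs compute all partial computable functions~\cite{Minsky}, so we can fix one with the following properties.
\begin{itemize}
\item Instruction $1$ tests counter $1$.
\item On odd inputs no load is ever reached.
\item If machine number $\nu$ halts on the blank tape after $H$ steps, then on input $2\nu$ a load is reached, after at least $f(H)$ steps.
\end{itemize}

Let $m,N_0\geq2$ and $N_{i+1}=\BB(N_i)$. For $0\leq i\leq m$, let $g_i$ be twice the number of an $N_i$-state machine which halts after $N_{i+1}$ steps. Let $T_i$ be the number of steps preceding the load on input $g_i$. Then
\begin{equation}\label{growth}
N_i\leq g_i,\qquad g_i+1<f(N_i),\qquad T_i\geq f(N_{i+1}).
\end{equation}

We run the stages with inputs $g_0,\ldots,g_m$ one after another, reserving step $0$ for initialization. Stage $i$ occupies the steps $o_i,\ldots,o_i+T_i$, where $o_0=1$ and $o_{i+1}=o_i+T_i+1$. For $1\leq i\leq m$ put
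$$b_i=o_{i-1}+g_i.$$
By \eqref{growth}, the steps $b_i$ and $b_i+1$ both belong to stage $i-1$ and precede its load.

\subsection{The Semiloop}
\emph{Numerals} are built from
$$\zero=\langle\alpha,\beta,\alpha,\gamma\rangle,\qquad S(X)=\langle\alpha,\beta,\beta,X\rangle,$$
where every use of these abbreviations takes its own variables $\alpha,\beta,\gamma$. A numeral for $g$ is $S$ applied $g$ times to $\zero$. Its third component repeats the first if $g=0$, and the second otherwise.

Let $M\geq2$ be a constant, fixed below. For $0\leq j\leq I$, a \emph{call} of rule $j$ with argument $X$ is a term
$$J_j(X)=[\langle\_,\ldots,h(X,w),\ldots,\_\rangle,\zeta_1,\ldots,\zeta_{M-1}\mid w].$$
The tuple has components numbered $0,\ldots,I$, and $h(X,w)$ is component $j$. The blanks, the $\zeta_i$ and $w$ are pairwise distinct variables not occurring in $X$. They form the \emph{frame} of the call.

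The body is
$$s=h(u,\ha),\qquad u=\langle h(\lambda_0,r_0),\ldots,h(\lambda_I,r_I)\rangle,$$
with one \emph{rule} $h(\lambda_j,r_j)$ for initialization and one for each instruction. The rules use variables $c_1,\ldots,c_d$ for the counters, $q$ for a clock, and $L$ for the list of future inputs, as well as variables $e,e',w'$ and \emph{parameters} $p_1,\ldots,p_m$. Write $\bar c$ for $c_1,\ldots,c_d$, and $\bar c[X]$ for this sequence with $X$ in place of $c_\mu$. Write $\bar\zero$ for $d-1$ uses of $\zero$.

\emph{Initialization:}
$$\lambda_0=c_1,\qquad r_0=J_1\langle c_1,\bar\zero,\zero,[p_1,\ldots,p_m\mid e]\rangle.$$

\emph{Increment:}
$$\lambda_j=\langle\bar c,q,L\rangle,\qquad r_j=J_{j'}\langle\bar c[S(c_\mu)],S(q),L\rangle.$$

\emph{Test:}
$$\lambda_j=\langle\bar c[\langle G,G',w',c_\mu\rangle],q,L\rangle,\qquad r_j=w',$$
where $G=J_{j'}\langle\bar c[\zero],S(q),L\rangle$ and $G'=J_{j''}\langle\bar c,S(q),L\rangle$.

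\emph{Load:}
$$\lambda_j=\langle\bar c,q,h(e',L)\rangle,\qquad r_j=J_1\langle e',\bar\zero,\zero,L\rangle.$$

Every call in these rules takes its own blanks and its own $w$, while all of them use $\zeta_i=z_i$ from a class $z$. The variables of $u$ other than the $z_i$ and the parameters are \emph{local}. Their number depends only on the program, and we let $M$ be this number. We name them $x_0,\ldots,x_{M-1}$, with $q=x_0$. The parameters are
$$p_i=x_{Mb_i}\qquad(1\leq i\leq m).$$
Thus $p_i$ at level $0$ is the same variable as the clock $q$ at level $Mb_i$.

Finally, $t$ is a call of rule $0$ whose argument is a numeral for $g_0$, with all its variables taken from a third class $y$.

\subsection{The Simulation}
Step $b$ of the program is carried out by level $Mb$, and the next $M-1$ levels are skipped. Call $x_i$ and $z_i$ \emph{new at step $b$} if $i\geq Mb$, and call all other indexed variables \emph{old}. Levels $\geq Mb$ contain no old variables. The local variables and $z$-variables of level $Mb$ are old at step $b+1$.

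An m.g.u.\ of $E_{Mb}$ is \emph{clean} if it moves no variable that is new at step $b$. Its \emph{goal} is the image of $\ha_{Mb}$. When discussing step $b$, we use $\lambda_j$, $r_j$, $q$ and so on for their copies at level $Mb$. The symbols $p_i$ always denote $x_{Mb_i}$.

\begin{lemma}\label{step}
Let $E_{Mb}$ have a clean m.g.u.\ with goal $J_j(X)$, whose frame is old. Let $\theta$ be an m.g.u.\ of $X\unif\lambda_j$ which moves only old variables and local variables of level $Mb$. Then $E_{M(b+1)}$ has a clean m.g.u.\ with goal $r_j\theta$.
\end{lemma}
\begin{proof}
The given m.g.u.\ does not change the next $M$ levels. After eliminating the intermediate recursion variables, it remains to solve
$$J_j(X)\unif[u^{(Mb)},\ldots,u^{(Mb+M-1)}\mid\ha_{M(b+1)}].$$
Decomposition gives $X\unif\lambda_j$, $w\unif r_j$, $w\unif\ha_{M(b+1)}$, and one equation for each blank and each $\zeta_i$. The frame is old and does not occur in $X$. So each blank and each $\zeta_i$ occurs just once in these equations, and $w$ occurs only as displayed.

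We solve the first equation by $\theta$, map $w$ and $\ha_{M(b+1)}$ to $r_j\theta$, and bind the other frame variables. All indexed variables moved are old at step $b+1$.
\end{proof}

\begin{lemma}\label{sim}
Let step $b$ belong to stage $i$ and execute instruction $j$. Then $E_{Mb}$ has a clean m.g.u.\ with goal
$$J_j\langle C_1,\ldots,C_d,Q,\Lambda\rangle,\qquad\Lambda=[D_{i+1},\ldots,D_m\mid e_0],$$
such that the following hold.
\begin{itemize}
\item[(a)] The $C_\mu$ are numerals for the counter values before step $b$, $Q$ is a numeral for $b-o_i$, and $e_0$ is a variable.
\item[(b)] The frame, $C_1,\ldots,C_d$, $Q$ and $e_0$ have only old variables, and no two of them share a variable.
\item[(c)] If $b\leq b_l$, then $D_l=p_l$. Otherwise $l=i+1$, and $D_l$ is a numeral for $g_l$ and a subterm of $Q$.
\end{itemize}
\end{lemma}
\begin{proof}
The substitution $\{\ha_0\mapsto t\}$ is a clean m.g.u.\ of $E_0$. Applying Lemma~\ref{step} to rule $0$ binds $c_1$ to the numeral for $g_0$ and proves the claim for $b=1$. For the induction step we apply Lemma~\ref{step} to each kind of instruction.

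\emph{Increment.} The unifier maps each $c_\mu$ to $C_\mu$, $q$ to $Q$, and $L$ to $\Lambda\{q\mapsto Q\}$. By (b) and (c), the only local variable of level $Mb$ which can occur in the goal is $q$. It does so exactly when $b=b_{i+1}$, and then as the entry $D_{i+1}$. That entry becomes $Q$, which is a numeral for $b_{i+1}-o_i=g_{i+1}$. The next clock $S(Q)$ contains $Q$, so (c) is preserved. The next frame and the added numeral layers use distinct variables of level $Mb$, so (a) and (b) are preserved too.

\emph{Test.} The other counters, the clock and the list are treated as before. Write $C_\mu=\langle\alpha,\beta,\delta,C'\rangle$, where $\delta$ is $\alpha$ or $\beta$. We map $c_\mu$ to $C'$, and then $\alpha$ and $\beta$ to the resulting instances of $G$ and $G'$. By (b) and (c), neither $\alpha$ nor $\beta$ occurs in these instances, so the occurs check succeeds. Finally $w'$ is mapped to the instance of $G$ if the counter is zero, and to that of $G'$ otherwise. This instance is the next goal. It has the required form, by the same reasoning as for an increment.

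\emph{Load, with $i<m$.} Here $b>b_{i+1}$, so $D_{i+1}$ is a numeral for $g_{i+1}$. We map the $c_\mu$ and $q$ as before, $e'$ to $D_{i+1}$, and $L$ to the rest of the list. The next goal has $D_{i+1}$ as its first counter. It no longer contains the old clock, which was the only other part sharing variables with $D_{i+1}$. Thus (a)--(c) hold for the first step of stage $i+1$.
\end{proof}

\begin{lemma}\label{end}
Let $B=o_m+T_m+1$. The semiloop is finitely unifiable, and $MB<\tau(s,t)\leq M(B+1)$.
\end{lemma}
\begin{proof}
Step $B-1$ is the load of stage $m$, where $\Lambda$ is the variable $e_0$. Lemma~\ref{step} applies, with $e_0$ mapped to $h(e',L)$. It gives a clean m.g.u.\ of $E_{MB}$ with goal $J_1\langle e',\bar\zero,\zero,L\rangle$. Here $e'$ is an old variable occurring once. The goal is not a variable, so $\tau(s,t)>MB$.

Instruction $1$ tests counter $1$. At step $B$ we therefore bind this old variable to an instance of $\langle G,G',w',c_1\rangle$, in which it does not occur, and $w'$ stays unbound. By Lemma~\ref{step}, $E_{M(B+1)}$ has a clean m.g.u.\ whose goal is the variable $w'$. Hence it is free.

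Reverse the binding between $\ha_{M(B+1)}$ and $w'$. Only variables that are old at step $B+1$ are moved, so all critical variables are old. None of them occurs in a later level, and Lemma~\ref{after} shows that all extensions are unifiable.
\end{proof}

\subsection{The Lower Bound}
\begin{theorem}\label{lower}
There is a constant $\kappa$ with the following property. Let $v\geq\kappa$, $n\geq\kappa v$ and $W=\BB^{v-\kappa}(n)$. Among the semiloops of size at most $n$ over one binary function symbol, whose body has $v$ variables and one occurrence of $\ha$, there exist:
\begin{itemize}
\item[(a)] a finitely unifiable semiloop, with two classes in the body, such that $\tau(s,t)\geq W+\Delta(s)$;
\item[(b)] two semiloops, with two classes in the body, one finitely and one infinitely unifiable, which differ only in the index of one variable occurrence, this index being in both at distance at least $W$ from all other indices of its class;
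\item[(c)] a semiloop, with one class in the body, such that $W\leq\tau(s,t)<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
The body constructed above has $2M-1+m$ variables, so we take $m=v-2M+1$. There are constants $A_1,A_2$ such that $s$ has $A_1+2m$ symbols and $t$ has at most $A_2f(N_0)$.

Let $N_0$ be maximal with $A_2f(N_0)\leq n/2$. If $\kappa$ is large enough, then $m,N_0\geq2$ and the total size is at most $n$. Since $\BB$ eventually exceeds every computable function, for large $\kappa$ we also have
$$n<2A_2f(N_0+1)\leq\BB(N_0)=N_1.$$
Taking $\kappa\geq2M$, we obtain $N_m\geq\BB^{m-1}(n)\geq W$.

(a) We have $\Delta(s)=Mb_m<Mo_m$. By Lemma~\ref{end} and \eqref{growth},
$$\tau(s,t)-\Delta(s)>MT_m\geq N_{m+1}\geq W.$$

(b) The first semiloop is that of (a). For the second, replace $g_m$ by $g_m+1$. This only changes $p_m$ from $x_{Mb_m}$ to $x_{M(b_m+1)}$. Step $b_m+1$ still precedes the load of stage $m-1$, so the proof of Lemma~\ref{sim} applies unchanged.

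Stage $m$ now has an odd input and never ends. Thus every $E_{Mb}$ is unifiable and not free, and by Lemma~\ref{after} the semiloop is infinitely unifiable. All other indices of class $x$ are below $Mo_{m-1}$. In both semiloops their distance from the index of $p_m$ therefore exceeds $Mg_m\geq W$.

(c) In the body of (a), replace each $z_i$ by $x_{D+i}$, where $D=Mb_m+M(B+1)$. These indices exceed the original indices of class $x$ by more than $M(B+1)$. As in Lemma~\ref{cut}(b), the extensions up to $E_{M(B+1)}$ change only by a renaming. By Lemma~\ref{end} the stopping time is unchanged.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} remain true when $\kappa$ is increased, so one constant serves for both. Part (a) shows that the number $K$ is optimal in Theorem~\ref{upper} and Corollary~\ref{single}, up to a constant number of iterations. Part (b) shows the same for Corollary~\ref{clip}.

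\section{Conclusion and Future Work}
The finite case of semiloop unification has a necessary and sufficient condition for any number of classes, and its stopping time can be bounded without reference to the indices. For $v\geq\kappa$ and $n\geq\kappa v$, the largest finite stopping time of a semiloop of size at most $n$ with $v$ variables in the body lies between $\BB^{v-\kappa}(n)$ and $\BB^{v+\kappa}(n)$. This holds already for one class, and for finitely unifiable semiloops it holds already for two.

We do not claim that the one-class instances of Theorem~\ref{lower}(c) are loop unifiable, since merging the classes lets critical variables return at later levels. We leave open how the stopping time grows for semiloops which have one class in the body and are also finitely unifiable. It would also be interesting to know whether Corollary~\ref{clip} has a counterpart for infinite unifiability with one class, perhaps with more general linear constraints on the indices.

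\end{document}
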